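# Arithmetic limits to inference in the change-point Cox model with current status data

Claude

*Autonomous unpublished manuscript*

## Abstract

Root-$n$ inference in the deep change-point Cox model relies on smooth covariate effects. This study determines what remains when those effects are unrestricted. We assume that a binary treatment and the examination time are randomized with a known law, that the change point lies in a known interior interval, and that the true baseline is smooth and the true covariate effects are bounded. Let $b_0,b_1\ne0$ be the log hazard ratios on the two sides of the change point. Their common scale admits no shrinking honest confidence interval, so we study $\rho=b_1/b_0$. The best length depends on whether the log baseline cumulative hazard increases over the examination window by more than $|b_0|+|b_1|-\gcd(b_0,b_1)$. If a bound on the treatment effects is known, the length is of order $n^{-1/2}$ above this threshold and polynomially larger below it. Without a bound, no honest interval shrinks below the threshold. Above it, the optimal order is $n^{-2/5}$ for rational $\rho$ and $n^{-1/3}$, up to logarithms, for irrational $\rho$. The last lower bound holds along a subsequence for every irrational $\rho$, and along the full sequence for almost every $\rho$.

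**Keywords** Change point · Current status data · Frailty · Honest confidence interval · Rotation number

## 1 Introduction

A treatment may lose part of its effect once age or a biomarker crosses a threshold. Pons (2003) and Kosorok and Song (2007) developed change-point models of this kind for right-censored data. For current status data, Huang (1996) treated the linear Cox model, and Wu et al. (2024) added a covariate effect fitted by a neural network. Huang et al. (2026) combined these ideas in the model

$$
\Lambda(t\mid X,Z,E)=\Lambda_0(t)\exp\big[\beta_0X+g_0(Z)+\{\gamma_0X+h_0(Z)\}I_{\{E>\zeta_0\}}\big].\tag{1}
$$

Their Theorem 5 gives root-$n$ normality for estimators of $(\beta_0,\gamma_0)$ when $g_0,h_0$ lie in a composite Hölder class that can be learned faster than $n^{-1/4}$. We ask how much of this conclusion can hold uniformly when nothing is assumed about $g_0$ and $h_0$.

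An unrestricted covariate effect acts like an unobserved frailty. Frailty models are identified under a moment condition (Elbers and Ridder 1982), although estimation can be slow (Hahn 1994; Ishwaran 1996). Without such a condition, stable frailties make the scale of the coefficients unidentifiable (Hougaard 1986; Ridder 1990). The change point leaves one scale-free target, the fraction $\rho_0=(\beta_0+\gamma_0)/\beta_0$ of the effect that is retained. The breast cancer estimates of Huang et al. (2026) give the value 0.40.

Ratios of coefficients can often be estimated without specifying a link function (Han 1987; Sherman 1993; Abrevaya 1999; see also Shih et al. 2026). The root-$n$ theory of rank estimators, however, needs a continuous variable that enters the index in a known form. With discrete regressors, one generally obtains only bounds (Bierens and Hartog 1988). Here the treatment is binary, the examination time enters through an unknown function, and each regime has its own unknown link.

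The information comes from the shared baseline. In each regime, match a time in the treated arm with the time at which the control arm has the same survival probability. On the scale $\log\Lambda_0$ the two matching maps are translations, and $\rho_0$ is the rotation number of one relative to the other. D'Haultfœuille and Février (2015) iterated similar maps to prove identification with discrete instruments. Diophantine properties of a known kernel affect the rates in boxcar deconvolution (Johnstone and Raimondo 2004). In our problem the rates depend on the arithmetic of the unknown parameter. We know of no earlier rates for this problem.

For the randomized design specified below, the contributions are as follows.

(i) We find the critical length of the examination window. It equals the periodicity bound of Fine and Wilf (1965), and it is discontinuous at every nonzero rational ratio.

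(ii) With a known bound on the treatment effects, we construct an interval with finite-sample coverage and root-$n$ length above the critical window. Below it, we prove a polynomial loss.

(iii) Without such a bound, we show that the optimal exponent above the critical window is $2/5$ at rational ratios and $1/3$ at irrational ones.

Section 2 describes the model and the interval, Sect. 3 states the results, and Sect. 4 discusses their limits. The proofs are in the Appendix.

## 2 Model specification and methodology

### 2.1 Model and honest intervals

We observe $n$ independent copies of $(\Delta,U,X,Z,E)$, where $\Delta=I_{\{T\le U\}}$. The failure time $T$ follows (1) and is independent of $U$ given the covariates. The design satisfies two conditions.

(A1) The pair $(U,X)$ has a known law and is independent of $(Z,E)$. The treatment $X$ takes the values 0 and 1, each with positive probability. Given $X=x$, the law $H_x$ of $U$ has a positive Lipschitz density on its support $[u_1,u_2]$.

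(A2) The law of $Z\in[0,1]^r$ has no atoms. There are known $\zeta_1\le\zeta_2$ with $P(E\le\zeta_1)>0$ and $P(E>\zeta_2)>0$.

For $0<B\le\infty$, let $\mathcal M_B$ contain all parameters $\eta=(\Lambda,\beta,g,\gamma,h,\zeta)$ such that

- $\Lambda$ is positive, continuous and strictly increasing on $[u_1,u_2]$;
- $0<|\beta|<B$, $|\beta+\gamma|<B$ and $\zeta\in[\zeta_1,\zeta_2]$;
- $g$ and $h$ are measurable.

Fix $\alpha\in(0,1/2)$. An interval $C_n$ is *honest* over $\mathcal M_B$ if it covers $(\beta+\gamma)/\beta$ with probability at least $1-\alpha$ under every $\eta\in\mathcal M_B$.

The requirement is unchanged if $\Lambda,g,h$ are restricted to be infinitely differentiable with $\mathbb Eg(Z)=\mathbb Eh(Z)=0$. Indeed, we can approximate these functions in probability by smooth ones and correct the means on a ball of small probability. The corresponding laws converge in total variation. Our setting therefore includes that of smooth effects whose Hölder radius is unknown.

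### 2.2 Construction of the interval

Write $b_0=\beta_0$, $b_1=\beta_0+\gamma_0$, $f_0=g_0$, $f_1=g_0+h_0$ and $G(t)=1-\exp(-e^t)$. Let group 0 consist of the subjects with $E\le\zeta_1$ and group 1 of those with $E>\zeta_2$. In the cell with group $k$ and treatment $x$, the regression of $\Delta$ on $U$ is

$$
F_{kx}(u)=G_k\{\log\Lambda_0(u)+b_kx\},\qquad G_k(v)=\mathbb E[G\{v+f_k(Z)\}\mid\text{group }k].
$$

A *candidate* is a quadruple of curves

$$
\tilde F_{kx}(u)=\tilde G_k\{\log\tilde\Lambda(u)+\tilde b_kx\},\qquad \tilde G_k(v)=\mathbb E\,G(v+W_k),
$$

where $\tilde\Lambda,\tilde b_0,\tilde b_1$ are allowed by $\mathcal M_B$ and $W_0,W_1$ are arbitrary real random variables.

Consider a cell with $m\ge4$ observations. Let $\mathcal J_K$ partition $[u_1,u_2]$ into $K$ intervals of equal $H_x$-probability, and let $\Pi_K$ average a function over these intervals. Put $K_1=\lceil(m/\log m)^{1/3}\rceil$ and $K_2=\lceil m^{2/5}\rceil$.

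From the first half of the cell, compute a local linear estimator $\hat F$ with bandwidth $m^{-1/5}$, truncated to $[0,1]$. Let $\hat S$ be the average, over pairs $i\ne j$ in the second half, of

$$
K_2\{\Delta_i-\hat F(U_i)\}\{\Delta_j-\hat F(U_j)\}\,I\{U_i,U_j\text{ lie in the same interval of }\mathcal J_{K_2}\}.
$$

The cell accepts a curve $F$ if

$$
\sup_t\Big|\frac1m\sum_i\Delta_iI_{\{U_i\le t\}}-\int_{u\le t}F\,dH_x\Big|\le c_\alpha m^{-1/2},\tag{2}
$$

$$
\max_{J\in\mathcal J_{K_1}}\Big|\frac1m\sum_i\Delta_iI_{\{U_i\in J\}}-\int_JF\,dH_x\Big|\le c_\alpha K_1^{-2},\tag{3}
$$

$$
\|\Pi_{K_2}(F-\hat F)\|_{L^2(H_x)}^2\le2\hat S+c_\alpha m^{-4/5}.\tag{4}
$$

Smaller cells accept every curve. Constraint (3) is a simple monotone confidence band (compare Dümbgen 2003), and (4) follows Robins and van der Vaart (2006).

Define $C_n^B$ as the smallest closed interval containing $\tilde b_1/\tilde b_0$ for every candidate accepted in all four cells. The empty interval has length zero.

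## 3 Asymptotic properties

We evaluate length under the law $P_0$ of a fixed parameter satisfying the following condition.

(A3) The parameter belongs to $\mathcal M_B$, the functions $g_0,h_0$ are bounded, $b_0b_1\ne0$, and $\Lambda_0$ has a positive Lipschitz derivative on $[u_1,u_2]$.

Condition (A3) is not needed for coverage. Define

$$
L=\log\frac{\Lambda_0(u_2)}{\Lambda_0(u_1)},\qquad L^*=|b_0|+|b_1|-\gcd(b_0,b_1).
$$

Here $\gcd(b_0,b_1)=|b_0|/q$ if $|\rho_0|=p/q$ in lowest terms, and $\gcd(b_0,b_1)=0$ if $\rho_0$ is irrational. A sequence $r_n$ is *unavoidable* if every sequence of honest intervals satisfies

$$
\liminf_nP_0(|C_n|\ge r_n)\ge1-2\alpha .
$$

Our lower bounds hold even when $\zeta_0$ and the law of $(Z,E)$ are known.

**Theorem 1** *(Coverage) Under (A1) and (A2), there is a constant $c_\alpha$, depending only on $\alpha$, such that $C_n^B$ is honest over $\mathcal M_B$ for every $n$ and every $B\le\infty$.*

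**Theorem 2** *(Bounded treatment effects) Suppose that (A1)–(A3) hold and $B<\infty$.*

*(a) If $L>L^*$, then $|C_n^B|=O_P(n^{-1/2})$, and every $r_n=o(n^{-1/2})$ is unavoidable.*

*(b) If $D=L^*-L>0$, then $|C_n^B|=O_P(n^{-\kappa})$ for some $\kappa>0$, and $n^{-s}$ is unavoidable for every*

$$
s>\frac12\Big(1-\frac{D}{\sqrt{\pi^2+D^2}}\Big).
$$

Thus the root-$n$ rate of Huang et al. (2026) extends to unrestricted covariate effects for the ratio when the window is long, and fails by a power of $n$ when it is short. The failure occurs even if the true $g_0,h_0$ are linear. It concerns uniform coverage and does not contradict a pointwise limit theorem.

For example, their simulations use $(b_0,b_1)=(-1,1)$ and $\Lambda_0(t)\propto\sqrt t$. The critical window is then $u_2/u_1=e^2$. At nearby parameters with irrational ratio it is close to $e^4$.

**Theorem 3** *(No bound on the treatment effects) Suppose that (A1)–(A3) hold and $B=\infty$.*

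*(a) If $L<L^*$, then some positive constant is unavoidable.*

*(b) If $L>L^*$ and $\rho_0$ is rational, then $|C_n^\infty|=O_P(n^{-2/5})$, and every $r_n=o(n^{-2/5})$ is unavoidable.*

*(c) If $L>L^*$ and $\rho_0$ is irrational, then $|C_n^\infty|=O_P\{(\log n/n)^{1/3}\}$, and $n^{-1/3}/\log n$ is unavoidable along a subsequence. If the $i$th partial quotient of $\rho_0$ is $O(i^2)$, as it is for almost every $\rho_0$, then $n^{-1/3}/\log^6n$ is unavoidable along the full sequence.*

The same interval attains both rates without being told whether $\rho_0$ is rational. At a rational ratio, the matching maps close up after finitely many steps, and errors can be averaged over starting points. At an irrational ratio, a perturbation along one thin random orbit changes the rotation number and escapes detection.

Part (a) is not a failure of identification. Step 6 in Appendix A.2 shows that $\rho_0$ is identified for every window.

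## 4 Concluding remarks

In a randomized design with a long enough window, the change point makes one function of the treatment effects estimable at the root-$n$ rate without a model for the covariates. The boundedness of the treatment effects, usually a technical condition, is essential for this.

We have not treated the boundary $L=L^*$, and the exponents in Theorem 2(b) are not shown to match. The interval is defined by an infinite-dimensional optimization, for which we give no algorithm. Its validity uses randomization, so it does not apply directly to observational data such as the Rotterdam study.

## Appendix: Proofs

Put $V=\log\Lambda_0(U)$ and $R=I_{\{E>\zeta_0\}}$. The range $\mathcal I$ of $V$ has length $L$. Positive constants $c,C$ may depend on the truth and the design, and on $B$ when it is finite. They do not depend on $n$ or on the candidate.

We use one elementary fact repeatedly. For $c_0,c_1>0$, the *$(c_0,c_1)$-walk* on $[0,c_0+c_1)$ adds $c_0$ to points below $c_1$ and subtracts $c_1$ from the others. It is a circle rotation, and its orbits are dense if $c_1/c_0$ is irrational. If $c_1/c_0=p/q$ in lowest terms, the orbit of 0 consists of the multiples of $\gcd(c_0,c_1)$ in $[0,c_0+c_1-\gcd(c_0,c_1)]$. This orbit closes after $p$ forward and $q$ backward steps.

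### A.1 Proof of Theorem 1

Condition on the cell memberships. The true curves form a candidate, so it suffices that each constraint rejects the true curve with probability at most $\alpha/12$.

For (2), apply the Dvoretzky–Kiefer–Wolfowitz inequality to the variable that equals $U$ if $\Delta=1$ and $u_2+1$ otherwise. For (3), Bernstein's inequality and a union bound give a probability of at most $2m^{1-c_\alpha/16}$ when $c_\alpha\ge2$.

For (4), condition also on $\hat F$. The U-statistic $\hat S$ has mean $S=\|\Pi_{K_2}(F_{kx}-\hat F)\|^2$. Its kernel has second moment at most $K_2$, and its first projection has second moment at most $S$. Its variance is therefore at most an absolute constant times $S/m+K_2/m^2$. For large $c_\alpha$, Chebyshev's inequality gives $|\hat S-S|\le(S+c_\alpha m^{-4/5})/2$ with the required probability. ∎

### A.2 Upper bounds in Theorems 2 and 3

Regard all curves as functions of $v=\log\Lambda_0(u)$, and write $\phi(v)=\log\tilde\Lambda(u)$. Then

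$$
F_{kx}(v)=G_k(v+b_kx),\qquad \tilde F_{kx}(v)=\tilde G_k\{\phi(v)+\tilde b_kx\}.
$$

Let $d_{kx}=\tilde F_{kx}-F_{kx}$ and $\bar d=\max_{k,x}|d_{kx}|$. Fix a nondegenerate compact interval $\mathcal I_0$ in the interior of $\mathcal I$, longer than $L^*$ if $L>L^*$.

**Lemma 1** *There are positive $\delta_1=O_P(n^{-1/2})$, $\delta_2=O_P(n^{-2/5})$ and $\delta_3=O_P\{(\log n/n)^{1/3}\}$ such that every accepted candidate satisfies, for all intervals $J\subset\mathcal I$,*

$$
\Big|\int_Jd_{kx}\,dv\Big|\le\delta_1,\qquad \int_{\mathcal I}\bar d\,dv\le\delta_2,\qquad \sup_{\mathcal I_0}\bar d\le\delta_3 .
$$

*Proof* Every cell size is of order $n$ with probability tending to one. By A.1, the true curves satisfy (2) and (3) with $O_P(1)$ in place of $c_\alpha$. The conditional density of $V$ is positive and Lipschitz, so (2) and integration by parts give the first bound.

The true curves have Lipschitz derivatives in $u$, so $\|\hat F-F_{kx}\|=O_P(n^{-2/5})$ (Stone 1982). Hence $\hat S=O_P(n^{-4/5})$, and (4) gives $\|\Pi_{K_2}d_{kx}\|=O_P(n^{-2/5})$. A monotone function with values in $[0,1]$ is within $1/K_2$ of its projection in $L^1(H_x)$. This gives the second bound.

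Finally, $\tilde F_{kx}$ lies between its averages over the two neighboring intervals of $\mathcal J_{K_1}$. Constraint (3) and the Lipschitz continuity of $F_{kx}$ give the third bound. ∎

The remaining argument is deterministic, and we may assume that the $\delta_i$ are small.

*Step 1: comparison.* We have $|F_{k1}-F_{k0}|\ge c$ and $0<\tilde G_k'\le1$. Thus $\tilde b_k$ has the sign of $b_k$, and $|\tilde b_k|\ge c/2$.

Let $\sigma=\pm1$ and $0<|t|\le1$, and suppose that $v$ and $v^+=v+\sigma b_k+t$ lie in $\mathcal I$. Then

$$
\bar d(v)+\bar d(v^+)<c|t|\quad\Longrightarrow\quad \phi(v^+)-\phi(v)-\sigma\tilde b_k\ \text{ has the sign of }t.\tag{5}
$$

For $\sigma=1$, this follows from

$$
\tilde G_k\{\phi(v^+)\}-\tilde G_k\{\phi(v)+\tilde b_k\}=G_k(v+b_k+t)-G_k(v+b_k)+d_{k0}(v^+)-d_{k1}(v),
$$

because $G_k'$ is bounded below on compact sets. For $\sigma=-1$, compare $\tilde F_{k1}(v^+)$ with $\tilde F_{k0}(v)$ instead.

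Statement (5), and statement (7) below, are unchanged when $(b_k,\tilde b_k)$ is replaced by its negative. In applying them we may therefore take $b_0,b_1>0$.

*Step 2: Theorem 3(c).* Put $t=C\delta_3$ with $C$ large. Run the $(b_0+t,b_1-t)$-walk in a subinterval of $\mathcal I_0$ of length $b_0+b_1$. Statement (5) applies at every step. After $N_0$ forward and $N_1$ backward steps, $N_0\tilde b_0-N_1\tilde b_1$ is thus at most the oscillation of $\phi$, which is finite.

As the walk continues, $N_0/N_1\to(b_1-t)/(b_0+t)$. Hence $\tilde b_1/\tilde b_0\ge(b_1-t)/(b_0+t)$. Replacing $t$ by $-t$ gives the opposite bound, so $|\tilde b_1/\tilde b_0-\rho_0|\le C\delta_3$.

*Step 3: Theorem 3(b).* Let $b_1/b_0=p/q$. Choose an interval $J$ with $0<|J|<b_0/2$ such that $J+[0,L^*]$ lies in the interior of $\mathcal I_0$. Since $L^*\ge b_0$, we can apply (5) with a fixed small negative $t$. It shows that $\phi$ varies by at most $\tilde b_0$ on a fixed neighborhood of $J$.

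Put $t=C\delta_2$. Starting at $v\in J$, follow the steps of the closed orbit of the $(b_0,b_1)$-walk, adding $t$ to each step. Every point visited is a fixed translate of $v$. By Markov's inequality, the premise of (5) holds at all steps except for a set of $v$ of measure at most $2(p+q+1)\delta_2/(ct)\le|J|/2$. For the other $v$,

$$
p\tilde b_0-q\tilde b_1\le\phi\{v+(p+q)t\}-\phi(v).
$$

The right side is nonnegative, and its integral over $J$ is at most $(p+q)t\tilde b_0$. Together with the same argument for $-t$, this gives $|p\tilde b_0-q\tilde b_1|\le C\delta_2\tilde b_0$, as required.

*Step 4: regularity when $B<\infty$.* Let $v\in\mathcal I_0$. The function $\tilde G_k$ changes by at least $c$ between $\phi(v)$ and $\phi(v)+\tilde b_k$. Hence $\mathbb EG'(w+W_k)\ge c/B$ for some $w$ within distance $B$ of $\phi(v)$. Since $G'$ is bounded and vanishes at infinity, $P\{|\phi(v)+W_k|\le C\}\ge c$. For each fixed $M$, it follows that

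$$
\tilde G_k'\ge c_M>0\quad\text{on }[\phi(v)-M,\phi(v)+M].\tag{6}
$$

For $v<v'$ in $\mathcal I_0$, we deduce

$$
c\min\{1,\phi(v')-\phi(v)\}\le\tilde F_{00}(v')-\tilde F_{00}(v)\le v'-v+2\delta_3 .
$$

Thus the interval $\phi(\mathcal I_0)$ has length at most $C$. Its length is at least $c$, because $\tilde G_0'\le1$.

*Step 5: Theorem 2(a).* Put $\xi_k(v)=\phi(v+b_k)-\phi(v)-\tilde b_k$. For $v,v+b_k\in\mathcal I_0$,

$$
d_{k0}(v+b_k)-d_{k1}(v)=\xi_k(v)\int_0^1\tilde G_k'\big[s\phi(v+b_k)+(1-s)\{\phi(v)+\tilde b_k\}\big]\,ds .
$$

By Step 4, the integral is at least $c$. Its total variation in $v$ is at most $C$, because $\phi$ is monotone with bounded range and $|\tilde G_k''|\le\|G''\|_\infty$. Dividing by it and integrating by parts gives

$$
\Big|\int_J\xi_k\,dv\Big|\le C\delta_1\quad\text{for every interval }J\text{ with }J,\ J+b_k\subset\mathcal I_0.\tag{7}
$$

If $\rho_0$ is irrational, choose $[v_0,v_0+b_0+b_1]\subset\mathcal I_0$. The terms in $\phi$ cancel in the identity

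$$
\int_{v_0}^{v_0+b_1}\xi_0\,dv-\int_{v_0}^{v_0+b_0}\xi_1\,dv=b_0\tilde b_1-b_1\tilde b_0.\tag{8}
$$

If $\rho_0=p/q$, the signed sum of the $\xi_k$ along the closed orbit starting at $v$ equals $q\tilde b_1-p\tilde b_0$. Integrate this over the interval $J$ of Step 3. In both cases, (7) and $|\tilde b_0|\ge c$ give $|\tilde b_1/\tilde b_0-\rho_0|\le C\delta_1$.

*Step 6: Theorem 2(b).* Shift $\phi$ and the $W_k$ so that $0\in\phi(\mathcal I_0)$. Each $\tilde G_k$ is holomorphic and bounded by 2 on the strip $|\operatorname{Im}w|<\pi/2$. By (6), it maps any fixed compact real interval into a fixed compact subset of $(0,1)$. Hence $\chi_k=G_k^{-1}\circ\tilde G_k$ is holomorphic and bounded on a complex neighborhood of that interval, uniformly over candidates.

On $\mathcal I_0$ we have $\chi_k\{\phi(v)+\tilde b_kx\}=v+b_kx+O(\delta_3)$. The functions $\chi_0-\chi_1$ and $\chi_k(\cdot+\tilde b_k)-\chi_k-b_k$ are therefore $O(\delta_3)$ on $\phi(\mathcal I_0)$, an interval of length at least $c$. By the two-constants theorem, they are $O(\delta_3^{\theta})$ on $[-2B,2B]$ for a fixed $\theta>0$.

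Apply (8) with $v_0=0$, with $\chi_0$ in place of $\phi$, and with $b_k$ and $\tilde b_k$ interchanged. This gives $b_0\tilde b_1-b_1\tilde b_0=O(\delta_3^\theta)$. ∎

### A.3 Tools for the lower bounds

Say that a law $Q$ of one observation *carries* $\tilde\rho$ if $Q^n(\tilde\rho\in C_n)\ge1-\alpha$ for every honest $C_n$. Suppose that a mixture of products $Q^n$, with each $Q$ carrying $\tilde\rho_n$, approaches $P_0^n$ in total variation. Then $C_n$ contains both $\rho_0$ and $\tilde\rho_n$ with $P_0$-probability at least $1-2\alpha-o(1)$. Hence $|\tilde\rho_n-\rho_0|$ is unavoidable (compare Low 1997).

**Lemma 2** *(a) Let $\tilde\Lambda,\tilde b_0,\tilde b_1$ be allowed by $\mathcal M_B$. Let $W_k=w_k(Z,\omega)$, where $\omega$ is an independent unobserved random element. The law under which $\Delta$ has success probability $G\{\log\tilde\Lambda(U)+\tilde b_RX+W_R\}$ carries $\tilde b_1/\tilde b_0$.*

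*(b) Let $B=\infty$ and $\tilde b_0\neq0$, and let $\phi,\chi_0,\chi_1$ be increasing homeomorphisms of $\mathbb R$. The law with success probability*

$$
G\big[\chi_R\{\phi(V)+\tilde b_RX\}+f_R(Z)\big]\tag{9}
$$

*carries $\tilde b_1/\tilde b_0$.*

*Proof* (a) Partition $[0,1]^r$ into $N$ sets of equal probability, and draw an independent $\omega_j$ for each set. On the $j$th set, use the covariate effects $w_k(z,\omega_j)$. Each realization belongs to $\mathcal M_B$. The resulting mixture agrees with $Q^n$ unless two of the $Z_i$ share a set, which has probability at most $n^2/N$. Let $N\to\infty$.

(b) Let $\omega$ have distribution function $G$, and put $W_k=-\chi_k^{-1}\{\omega-f_k(Z)\}$. Then (9) is the conditional probability that $\phi(V)+\tilde b_RX+W_R>0$. Apply (a) to $G[\lambda\{\phi(V)+\tilde b_RX+W_R\}]$ and let $\lambda\to\infty$. ∎

Part (a) applies equally to confidence sets for $(b_0,b_1)$. For $\nu<1$ close to 1, take a stable frailty with $\mathbb E\{\exp(-se^{W_k})\mid Z\}=\exp(-e^{f_k(Z)}s^\nu)$, together with $\tilde\Lambda=\Lambda_0^{1/\nu}$ and $\tilde b_k=b_k/\nu$. This reproduces $P_0$, so no honest interval for the scale can shrink. This is the example of Hougaard (1986) and Ridder (1990).

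Write the argument of $G$ in (9) as $V+b_RX+f_R(Z)+a_{RX}(V)$. Suppose that the $a_{kx}$ are random and bounded by $C\epsilon$, with $n\epsilon^3\to0$, and let $a^*_{kx}$ be an independent copy. The second-moment method (Ingster and Suslina 2003) gives

$$
1+\chi^2(\mathbb EQ^n,P_0^n)\le\{1+o(1)\}\,\mathbb E\exp\Big(n\sum_{k,x}\int_{\mathcal I}w_{kx}a_{kx}a^*_{kx}\,dv\Big),\tag{10}
$$

for fixed bounded weights $w_{kx}\ge0$. Indeed, if $\pi_0,\pi_1,\pi_1^*$ are the three success probabilities, the left side equals

$$
\mathbb E\Big\{1+\int\frac{(\pi_1-\pi_0)(\pi_1^*-\pi_0)}{\pi_0(1-\pi_0)}\,dP_0\Big\}^n .
$$

Since $\pi_0$ is bounded away from 0 and 1, linearizing $G$ changes the integral by $O(\epsilon^3)$.

The next lemma is a stable form of the sharpness of the Fine–Wilf bound.

**Lemma 3** *Let $J$ be a compact interval shorter than $L^*$. For $c_0=b_0$ and all $c_1$ near $b_1$, there are measurable functions $N_0,N_1$ on $\mathbb R$ with*

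$$
N_k(v+c_k)=N_k(v)+k,\qquad N_0=N_1\text{ on }J,\qquad |N_k(v)|\le C(1+|v|),
$$

*where $C$ does not depend on $c_1$.*

*Proof* After sign changes and a translation, take $c_0,c_1>0$ and $J=[0,\ell]$. When $c_1=b_1$, the arc $(\ell,c_0+c_1)$ is longer than $\gcd(b_0,b_1)$. For some $m$, the gaps between the first $m$ points of an orbit of the walk are therefore shorter than this arc. The gaps do not depend on the starting point, and the property persists for $c_1$ near $b_1$.

Let $N(v)\le m$ count the backward steps before the walk from $v$ enters the arc. If $v,v+c_0\in J$, the walk moves from $v$ to $v+c_0$, so $N(v+c_0)=N(v)$. If $v,v+c_1\in J$, it moves from $v+c_1$ to $v$, so $N(v+c_1)=N(v)+1$. Define $N_k$ by extending $N$ from $[0,c_k)$ with the required relation. ∎

### A.4 Lower bounds in Theorem 2

For (a), change $\gamma_0$ by $|b_0|r_n$. The chi-square divergence per observation is $O(r_n^2)=o(1/n)$.

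For (b), we construct two semistable frailties (Sato 1999) whose Laplace exponents nearly agree on the window. Fix $0<\tau<D/2$ and $\nu\in(0,1)$ with $\max_k|b_k|/\nu<B$. Put

$$
\Omega=\frac{\log n}{\sqrt{\pi^2+4\tau^2}},\qquad \epsilon=\frac{e^{\Omega\tau}}{\Omega\sqrt n},\qquad c_0=b_0,\qquad c_1=b_1-\epsilon .
$$

Note that $\epsilon\to0$. Apply Lemma 3 to an interval whose interior contains $\mathcal I+[-\tau,\tau]$.

*Step 1: smoothing.* Let $\mathcal K$ be the entire function $e^{-v^2}\cos(\Omega\sqrt{v^2-\tau^2})$, normalized to have integral one. The cosine factor is the window of van der Maas (1954). Before normalization, the function is positive on $[-\tau,\tau]$ and bounded in modulus by $e^{-v^2}$ at other real points. It is at least $ce^{\Omega\tau}$ for $|v|\le\Omega^{-1/2}$, so its integral is at least $ce^{\Omega\tau}/\sqrt\Omega$.

Using $|\operatorname{Im}\sqrt{v^2-\tau^2}|^2\le(\operatorname{Im}v)^2+\tau^2$, we obtain

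$$
\epsilon|\mathcal K(v)|\le
\begin{cases}
C\Omega^{-1/2}e^{-(\operatorname{Re}v)^2},&|\operatorname{Im}v|\le\pi/2,\\
C(n\Omega)^{-1/2}e^{-v^2},&v\text{ real},\ |v|\ge\tau.
\end{cases}
$$

Define the entire functions $M_k=\mathcal K*e^{\epsilon N_k}$. Since $|e^{\epsilon N_k(t)}-1|\le C\epsilon e^{|t|}$, the first bound gives $M_k\to1$ uniformly on bounded parts of the strip $|\operatorname{Im}v|\le\pi/2$. The second gives

$$
M_1-M_0=o(n^{-1/2})\quad\text{uniformly on a fixed real neighborhood of }\mathcal I.\tag{11}
$$

*Step 2: the frailties.* We have $M_k(v+c_k)=e^{b_k-c_k}M_k(v)$. Thus $e^{(1-b_k/c_k)v}M_k(v)$ has period $c_k$ and tends to 1 uniformly on the strip. Shifting the contour shows that its Fourier coefficients satisfy

$$
m_{k0}\to1,\qquad |m_{kj}|\le o(1)\,e^{-\pi^2|j|/|c_k|}\quad\text{uniformly in }j\ne0 .
$$

For $s>0$, put

$$
\psi_k(s)=s^\nu M_k(\nu\log s)=\sum_jm_{kj}s^{z_{kj}},\qquad z_{kj}=\nu(b_k+2\pi ij)/c_k .
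$$

For $0<\operatorname{Re}z<1$,

$$
s^z=\frac{z}{\Gamma(1-z)}\int_0^\infty(1-e^{-sy})y^{-1-z}\,dy .
$$

Stirling's formula gives $|z_{kj}/\Gamma(1-z_{kj})|\le C|j|^{3/2}e^{\nu\pi^2|j|/|c_k|}$ for $j\neq0$. Since $\nu<1$, the term $j=0$ eventually dominates the real series

$$
\sum_j\frac{m_{kj}z_{kj}}{\Gamma(1-z_{kj})}\,y^{-1-z_{kj}},
$$

uniformly in $y>0$. The series is therefore a positive Lévy density of infinite mass. Hence $\psi_k$ is the Laplace exponent of a strictly increasing subordinator $Y_k$.

*Step 3: the alternative.* Apply Lemma 2(a) with

$$
W_k=\log Y_k(e^{f_k(Z)}),\qquad \tilde b_k=c_k/\nu,\qquad \tilde\Lambda=\psi_0^{-1}\circ\Lambda_0 .
$$

Because $\psi_k(se^{\tilde b_k})=e^{b_k}\psi_k(s)$, the cumulative hazard given the observed variables is $e^{b_RX+f_R(Z)}\psi_R\{\tilde\Lambda(U)\}$.

For $R=0$, this is the true cumulative hazard. For $R=1$, it differs by the factor $M_1/M_0$, evaluated at $\nu\log\tilde\Lambda(U)=V+o(1)$. By (11), the chi-square divergence per observation is $o(1/n)$. Thus $\epsilon/|b_0|$ is unavoidable. Taking $\tau$ close to $D/2$ proves the claim. ∎

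### A.5 Lower bounds in Theorem 3

**Part (a).** Apply Lemma 3 with $c_1=b_1$ on a neighborhood of $\mathcal I$. Convolve both $N_k$ with a smooth probability density of small support. They still satisfy their relations and agree on $\mathcal I$, and their derivatives are now bounded.

For a small fixed $\epsilon>0$, the maps $\phi_k(v)=v+\epsilon N_k(v)$ are increasing homeomorphisms. Take $\phi=\phi_0$, $\chi_k=\phi_k^{-1}$ and $\tilde b_k=b_k+k\epsilon$. Then (9) is exactly $P_0$, which therefore carries $\rho_0+\epsilon/b_0$. ∎

**Part (b).** Let $\epsilon=o(n^{-2/5})$. Choose a nonzero smooth $\psi$, supported in $[0,1]$, with $\int\psi=0$ and $|\psi'|,|\psi''|\le1/2$. Let $\Xi$ consist of the points of a unit Poisson process on $\mathbb R$ that have no other point within distance 1. Define the stationary process

$$
A(w)=\epsilon\sum_{t\in\Xi}\psi(w/\epsilon-t).
$$

Its dependence range is $O(\epsilon)$, and $\mathbb EA=\mathbb EA'=\mathbb EAA'=0$. The number $\mu=\epsilon\,\mathbb E(A')^2$ is a fixed positive multiple of $\epsilon$. In (9), take

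$$
\phi=(\mathrm{id}+A)^{-1},\qquad \chi_0=\mathrm{id},\qquad \chi_1=\mathrm{id}+\epsilon A'-\mu,\qquad(\tilde b_0,\tilde b_1)=(b_0,b_1+\mu).
$$

These maps are increasing homeomorphisms. The perturbations are

$$
a_{00}=a_{01}=-A(\phi),\qquad a_{10}=-A(\phi)+\epsilon A'(\phi)-\mu,\qquad a_{11}=-A(\phi)+\epsilon A'(\phi+\tilde b_1).
$$

If a bounded process $Y$ is jointly stationary with $A$, then $Y\circ\phi$ is stationary. A change of variables in its average over a long interval gives

$$
\mathbb EY\{\phi(v)\}=\mathbb E[Y(0)\{1+A'(0)\}].
$$

Hence $\mathbb EA(\phi)=0$ and $\epsilon\,\mathbb EA'(\phi)=\mu$. Also $\mathbb EA'(\phi+\tilde b_1)=0$, because $|\tilde b_1|$ eventually exceeds the dependence range. Every $a_{kx}(v)$ thus has mean zero.

Split the integrals in (10) into $O(1/\epsilon)$ pieces of length at most $\epsilon$. Each piece is centered and is $O(\epsilon^3)$. It depends on the rescaled Poisson processes only within distance $O(\epsilon)$ of its own interval and of the translate by $\tilde b_1$. The pieces can therefore be divided into a bounded number of families, each consisting of independent variables.

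Hölder's inequality and Hoeffding's lemma bound the expectation in (10) by $\exp(Cn^2\epsilon^5)$, which tends to 1. Thus $\mu/|b_0|$ is unavoidable. ∎

**Part (c).** We use two facts from Katok and Hasselblatt (1995, Chaps. 11 and 12). Let $\mathcal T$ be an increasing homeomorphism of $\mathbb R$ with $\mathcal T(y+1)=\mathcal T(y)+1$.

- The rotation number $\lim_j\mathcal T^j(y)/j$ exists, does not depend on $y$, and is continuous in $\mathcal T$ under uniform convergence.
- (Denjoy) If $\mathcal T$ is a $C^2$ diffeomorphism with irrational rotation number $\tilde\rho$, there is an increasing homeomorphism $\Phi$ with $\Phi(y+1)=\Phi(y)+1$ and $\Phi\circ\mathcal T=\Phi+\tilde\rho$.

Let $p/q$ be a continued fraction convergent of $\rho_0$ with $q\ge7$, so that $\epsilon=|p/q-\rho_0|<q^{-2}$. Suppose that $p/q>\rho_0$. In the other case, reverse the signs of the displacements below.

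*Step 1: a random orbit.* We use the unpredictable paths of Benjamini et al. (1998), in the form given by Häggström and Mossel (1998). Arias-Castro et al. (2008) used such paths for detection lower bounds.

Let $K=\lceil\log_2q\rceil$, and let the $\omega_{l,i}$ be independent and uniform on $[0,1]$. Put

$$
t_j=\frac{\epsilon}{8K}\sum_{l=0}^{K-1}\omega_{l,\lfloor j/2^l\rfloor},\qquad s_j=\sum_{0\le i<j}t_i,\qquad y_j=jp/q+s_j .
$$

For $j\le q$ we have $0\le s_j<1/(8q)$. Thus $y_0,\dots,y_{q-1}$ are separated modulo 1 by at least $7/(8q)>6\epsilon$.

Choose a smooth $\psi$, supported in $[-3,3]$, with $0\le\psi\le1$, $\psi(0)=1$ and $|\psi'|\le1/2$. For $0\le\lambda\le1$, define

$$
A(y)=\sum_{j=0}^{q-1}\sum_{i\in\mathbb Z}(\epsilon+t_j)\,\psi\Big(\frac{y-y_j-i}{\epsilon}\Big),\qquad \mathcal T_\lambda(y)=y+\rho_0+\lambda A(y).
$$

The bumps have disjoint supports and $|A'|\le9/16$, so each $\mathcal T_\lambda$ is a smooth diffeomorphism. Since $\mathcal T_1(y_j)=y_{j+1}$ for $j<q$, we have $\mathcal T_1^q(0)\ge p$. The rotation number of $\mathcal T_1$ is therefore at least $p/q$.

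Fix a nonrandom irrational $\tilde\rho\in(\rho_0+\epsilon/2,\rho_0+\epsilon)$. Let $\lambda$ be the smallest value at which $\mathcal T_\lambda$ has rotation number $\tilde\rho$, and let $\Phi$ be the conjugacy given by Denjoy's theorem. In (9), take

$$
\phi(v)=b_0\Phi(v/b_0),\qquad\chi_0=\chi_1=\phi^{-1},\qquad(\tilde b_0,\tilde b_1)=(b_0,b_0\tilde\rho).
$$

This law carries $\tilde\rho$. Its only nonzero perturbation is $a_{11}(v)=b_0\lambda A(v/b_0)$.

*Step 2: overlaps.* Bumps of two independent copies can meet only if they have the same index $j$. The exponent in (10) is thus at most $Cn\epsilon^3N$, where

$$
N=\sum_{j<q}I_j,\qquad I_j=I\{|s_j-s_j^*|\le6\epsilon\}.
$$

Let $\mathcal F_i$ be generated by the starred path and by the $\omega$'s whose dyadic blocks begin before $i$. Then $I_i$ is $\mathcal F_i$-measurable.

For $1\le m<q$, the indices $i,\dots,i+m-1$ contain a dyadic block of length at least $m/4$. Its uniform variable is independent of $\mathcal F_i$ and of the other $\omega$'s. The conditional density of $s_{i+m}$ is therefore at most $32K/(\epsilon m)$. It follows that

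$$
\mathbb E\Big(\sum_{i\le j<q}I_j\,\Big|\,\mathcal F_i\Big)\le1+\sum_{m<q}\frac{CK}{m}\le CK^2 .
$$

Ordering the indices in $N^l$ and conditioning successively gives $\mathbb EN^l\le l!\,(CK^2)^l$. Hence the right side of (10) tends to 1 whenever $n\epsilon^3K^2\to0$. Since $q<\epsilon^{-1/2}$, the length $\epsilon/2$ is unavoidable whenever $\epsilon=O(n^{-1/3}/\log n)$.

*Step 3: choice of convergents.* For each convergent, take the smallest $n\ge 2$ with $n^{-1/3}/\log n\le\epsilon/2$. This gives the claim along a subsequence.

Now suppose that the $i$th partial quotient is $O(i^2)$, which holds almost everywhere (Khinchin 1964). The errors of the convergents satisfy $1/(2q_iq_{i+1})<\epsilon_i<1/(q_iq_{i+1})$, so $\epsilon_{i-1}/\epsilon_i=O(i^4)$. For each $n$, take the first $i$ with $\epsilon_i\le n^{-1/3}/\log n$. Then $i=O(\log n)$ and $\epsilon_i\ge cn^{-1/3}/\log^5n$, which gives the claim along the full sequence. ∎

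## References

Abrevaya J (1999) Rank regression for current-status data: asymptotic normality. Stat Probab Lett 43:275–287

Arias-Castro E, Candès EJ, Helgason H, Zeitouni O (2008) Searching for a trail of evidence in a maze. Ann Stat 36:1726–1757

Benjamini I, Pemantle R, Peres Y (1998) Unpredictable paths and percolation. Ann Probab 26:1198–1211

Bierens HJ, Hartog J (1988) Non-linear regression with discrete explanatory variables, with an application to the earnings function. J Econom 38:269–299

D'Haultfœuille X, Février P (2015) Identification of nonseparable triangular models with discrete instruments. Econometrica 83:1199–1210

Dümbgen L (2003) Optimal confidence bands for shape-restricted curves. Bernoulli 9:423–449

Elbers C, Ridder G (1982) True and spurious duration dependence: the identifiability of the proportional hazard model. Rev Econ Stud 49:403–409

Fine NJ, Wilf HS (1965) Uniqueness theorems for periodic functions. Proc Am Math Soc 16:109–114

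Häggström O, Mossel E (1998) Nearest-neighbor walks with low predictability profile and percolation in 2+ε dimensions. Ann Probab 26:1212–1231

Hahn J (1994) The efficiency bound of the mixed proportional hazard model. Rev Econ Stud 61:607–629

Han AK (1987) Non-parametric analysis of a generalized regression model. J Econom 35:303–316

Hougaard P (1986) Survival models for heterogeneous populations derived from stable distributions. Biometrika 73:387–396

Huang J (1996) Efficient estimation for the proportional hazards model with interval censoring. Ann Stat 24:540–568

Huang Q, Feng A, Wu Q, Tong X (2026) Deep learning for the change-point Cox model with current status data. Lifetime Data Anal 32:14

Ingster YI, Suslina IA (2003) Nonparametric goodness-of-fit testing under Gaussian models. Springer, New York

Ishwaran H (1996) Uniform rates of estimation in the semiparametric Weibull mixture model. Ann Stat 24:1572–1585

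Johnstone IM, Raimondo M (2004) Periodic boxcar deconvolution and Diophantine approximation. Ann Stat 32:1781–1804

Katok A, Hasselblatt B (1995) Introduction to the modern theory of dynamical systems. Cambridge University Press, Cambridge

Khinchin AY (1964) Continued fractions. University of Chicago Press, Chicago

Kosorok MR, Song R (2007) Inference under right censoring for transformation models with a change-point based on a covariate threshold. Ann Stat 35:957–989

Low MG (1997) On nonparametric confidence intervals. Ann Stat 25:2547–2554

Pons O (2003) Estimation in a Cox regression model with a change-point according to a threshold in a covariate. Ann Stat 31:442–463

Ridder G (1990) The non-parametric identification of generalized accelerated failure-time models. Rev Econ Stud 57:167–181

Robins J, van der Vaart A (2006) Adaptive nonparametric confidence sets. Ann Stat 34:229–253

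Sato K (1999) Lévy processes and infinitely divisible distributions. Cambridge University Press, Cambridge

Shih JH, Lo SMS, Wilke RA (2026) Nonparametric regression with dependent censoring or competing risks. arXiv:2603.22914

Sherman RP (1993) The limiting distribution of the maximum rank correlation estimator. Econometrica 61:123–137

Stone CJ (1982) Optimal global rates of convergence for nonparametric regression. Ann Stat 10:1040–1053

van der Maas GJ (1954) A simplified calculation for Dolph–Tchebycheff arrays. J Appl Phys 25:121–124

Wu Q, Tong X, Zhao X (2024) Deep partially linear Cox model for current status data. Biometrics 80:ujae024
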